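# Pilot-and-Scan: minimax regret for contextual bandits against Besov policy classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the minimax regret of stochastic contextual bandits against Besov balls of policies, with no assumption on the mean rewards. These include the Hölder, Sobolev and bounded variation classes. If the policies have $\beta$ derivatives in $L_q([0,1]^d)$ and $p=d/\beta$, the regret is of order $T^\zeta$, where

$$\zeta=\max\Big\{\frac12,\ 1-\frac1p,\ \frac{p}{p+q}\Big\}.$$

One polynomial-time algorithm attains all these rates with high probability, given only an upper bound on $\beta$.

The first two terms form the full-information exponent. For every Besov ball of finite supremum-norm entropy, this confirms the conjecture of Bibaut, Chambaz and van der Laan that optimal regret does not require integrable entropy. We also show that their algorithm cannot reach this rate, nor can any other that stays inside the class. The third term is a polynomial price of bandit feedback. For policies of bounded variation in the plane, it raises the regret from $T^{1/2}$ to $T^{2/3}$.

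## 1 Introduction

A contextual bandit (CB) learner repeatedly sees a context, picks an action, and observes the reward of that action alone. Its regret against a class of policies is the amount by which the best policy in the class would have outperformed it. This benchmark needs no model of the rewards, and it is most meaningful when the class is large.

Size is usually measured by entropy. Suppose that the logarithm of the $\epsilon$-covering number of the class, in supremum norm, is $O(\epsilon^{-p})$. The standard example is the class of $\beta$-Hölder policies on $[0,1]^d$, for which $p=d/\beta$. A learner who saw the rewards of all actions would have regret of order $T^{\max\{1/2,\,1-1/p\}}$, up to logarithms.

Bibaut, Chambaz and van der Laan (2020) matched this rate under bandit feedback for $p<1$, the integrable case, with their Generalized Policy Elimination (GPE) algorithm. They conjectured that optimality extends to non-integrable entropy, and attributed the restriction to their method of proof. We read the conjecture as asking for the full-information rate, which is their point of comparison. To our knowledge this has been open even for Lipschitz policies in the plane. We settle it on the Besov scale.

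### 1.1 Previous work

**Entropy-based guarantees.** Finite classes are handled by Exp4 (Auer et al., 2002), its high-probability version Exp4.P (Beygelzimer et al., 2011), and the oracle-efficient methods of Dudík et al. (2011) and Agarwal et al. (2014). Running these on a cover gives the exponent $(p+1)/(p+2)$.

Cesa-Bianchi et al. (2017) studied algorithmic chaining under partial feedback. Foster and Krishnamurthy (2018) obtained the exponent $(p+2)/(p+4)$ for $p\le2$ and $p/(p+1)$ for $p\ge2$. Their bounds hold in expectation against an adversary, for a margin benchmark and for the randomized policies it induces. For $p>1$, Bibaut et al. (2020) proved the exponent $1-1/(2p)$ for GPE and $\max\{2/3,p/(p+1)\}$ for $\varepsilon$-greedy. Girard et al. (2025) obtain faster rates under an error bound condition on the environment.

**Smooth rewards.** Perchet and Rigollet (2013) and Gur et al. (2022), among others, assume that the mean rewards are smooth. Here smoothness is a property of the comparator only.

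**Model selection and randomized exploration.** Marinov and Zimmert (2021) showed that one cannot in general compete optimally with a nested sequence of policy classes. We avoid this obstruction because our classes decompose over disjoint cubes.

Our exploration scheme draws on three existing ideas: randomly scheduled tests in nonstationary bandits (Auer et al., 2019; Wei and Luo, 2021), active property testing (Balcan et al., 2012), and budgeting exploration against a baseline (Wu et al., 2016).

**Approximation theory.** We use chaining (Dudley, 1967) and adaptive piecewise polynomial approximation (Birman and Solomjak, 1967). The split of the Besov scale into dense and sparse zones is familiar from estimation (Donoho et al., 1996), although our exponent and its cause are different.

### 1.2 Our contributions

**Primary contribution.** Theorem 3 gives matching upper and lower bounds, with exponent $\zeta$, for all $\beta>0$ and $0<q\le\infty$. When $q>p$, the upper bound holds for every context distribution.

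**Comparison to previous work.** For Hölder policies the regret exponents are as follows.

| | $1<p\le2$ | $p\ge2$ |
|---|---|---|
| GPE | $1-\frac1{2p}$ | $1-\frac1{2p}$ |
| $\varepsilon$-greedy | $\frac23$ | $\frac p{p+1}$ |
| Foster and Krishnamurthy | $\frac{p+2}{p+4}$ | $\frac p{p+1}$ |
| This paper (optimal) | $\frac12$ | $1-\frac1p$ |

**Secondary contributions.** Theorem 2 bounds the regret against every measurable policy at once, in terms of how well that policy can be approximated. Theorem 4 shows that integrability is a real barrier for GPE: a learner that stays inside a Hölder ball has regret $\Omega(T^{p/(p+1)})$. Corollary 1 shows that no polynomial entropy bound in $L_r$ with $r<\infty$ guarantees $\sqrt T$ regret.

### 1.3 Setting

At time $t\le T$ the learner sees $W_t\in\mathcal W=[0,1]^d$, picks $A_t\in[K]$ with $K\ge2$, and receives $Y_t=Y_t(A_t)\in[0,1]$. The vectors $(W_t,Y_t(1),\dots,Y_t(K))$ are i.i.d. The law $P$ of $W_t$ and the means $\mu_a(w)=E[Y_t(a)\mid W_t=w]$ are unknown. The horizon $T\ge2$ and a failure probability $\delta\in(0,1)$ are given.

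A policy is a measurable map $f=(f_1,\dots,f_K)$ from $\mathcal W$ to the probability simplex. The *design* $g_t$ is the policy from which $A_t$ is drawn, given the past. We write

$$\mathcal V(f)=E\sum_a\mu_a(W)f_a(W),\qquad \mathrm{Reg}_T(f)=\sum_{t=1}^T\big(\mathcal V(f)-Y_t\big).$$

Let $I=\lceil\log_2T\rceil$ and $J=I^2$. Let $\mathcal D_j$ be the partition of $\mathcal W$ into dyadic cubes of depth $j$, that is, of side $2^{-j}$. A *tiling* is a partition of $\mathcal W$ into dyadic cubes of depths at most $J$.

The norm $\|\cdot\|$ is the maximum norm on $\mathbb R^K$. The notation $\widetilde O$ hides powers of $\log(T/\delta)$ and constants that do not depend on $T$ or $\delta$.

## 2 Pilot-and-Scan

The algorithm keeps a current policy $\pi$ and looks for cubes on which its value can be raised by $\gamma$. Checking a cube $Q$ costs about $P(Q)/\gamma$ in lost reward, so scanning all of $\mathcal D_j$ costs about $1/\gamma$. If $S$ cubes can be improved, the scan pays for itself within $n$ rounds when $S\gtrsim1/(n\gamma^2)$.

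A pilot on a random fraction $\min\{1,n\gamma^2\}$ of the cubes tells us whether this is so, and costs at most about $\sqrt n$. If it is not so, we skip the scan. A comparator with $s$ pieces then gains from the missed cubes at most about $\gamma\min\{s,1/(n\gamma^2)\}\le\sqrt{s/n}$ per round.

Formally, each cube $Q$ of depth at most $J$ comes with a set $\Pi_Q$ of at most $N$ policies on $Q$. Put

$$\ell=\ln\frac{8T^2\,2^{d(J+1)}}{\delta},\qquad \kappa=800K\big(\ell+\ln(N+2)\big),\qquad B=(I+1)(J+1).$$

A *probe* of $Q$ at accuracy $u\in(0,1]$ uses the next $2\tau$ visits to $Q$, where $\tau=\lceil\kappa/u^2\rceil$.

- On the first $\tau$ visits it runs Exp4.P with failure probability $e^{-\ell}$. The experts are the elements of $\Pi_Q$, the current policy $\pi$ and the uniform policy.
- On the other $\tau$ visits it plays $\pi$.

The probe *succeeds* if the first average reward exceeds the second by at least $u/2$. Its output $\bar\pi_Q$ is the average of the $\tau$ policies used by Exp4.P.

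**Algorithm 1 (Pilot-and-Scan).** Start with $\pi$ uniform. Play $\pi$ in every round that no probe uses. For $n=1,2,4,\dots$, as long as $(2B+2)n$ rounds remain, run the following epoch. Each *slot* lasts $n$ rounds, and a probe still unfinished at the end of its slot fails.

1. *Count (one slot).* Let $m(Q)$ be twice the fraction of this slot's contexts that fall in $Q$.
2. For $j=0,\dots,J$ in increasing order, and for each $\gamma\in\{1,2^{-1},\dots,2^{-I}\}$, run step $(j,\gamma)$. A cube $Q\in\mathcal D_j$ is *eligible* if
 $$\gamma\le m(Q)\le \frac{n\gamma^2}{32\kappa},$$
 and its probe has accuracy $u=\gamma/m(Q)$.
 - *Pilot (one slot).* Select each eligible cube independently with probability $\rho=\min\{1,\ell n\gamma^2/\kappa\}$. Probe the selected cubes in parallel.
 - *Scan (one slot).* If at least $32\ell$ pilot probes succeeded, probe all the remaining eligible cubes.
 - *Update.* Replace $\pi$ by $\bar\pi_Q$ on every cube whose probe succeeded.
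3. *Repay (one slot).* Play $\pi$.

### 2.1 Regret analysis

An *$s$-piece policy* agrees with an element of $\Pi_Q$ on each cube $Q$ of some tiling with at most $s$ cubes.

**Theorem 1 (Piecewise policies).** *Let $\Lambda=C\ell^3\sqrt\kappa$, with $C$ a large enough universal constant. With probability at least $1-\delta$, for all $s$ and all $s$-piece policies $f$,*
$$\mathrm{Reg}_T(f)\le\Lambda\sqrt{sT}.$$

To reach arbitrary policies, we build a chain whose links are themselves policies. For $x\in\mathbb R^K$ and $\theta>0$, let $\mathrm{fill}_\theta(x)=((x_a-z)_+)_{a\in[K]}$, where $z$ is chosen so that the coordinates sum to $\theta$. Set $\mathrm{fill}_0=0$ and $\theta_i=1-2^{-i}$. For $i\ge1$, let $\mathrm{link}_i(x,x')$ be the probability vector proportional to

$$\big(\mathrm{fill}_{\theta_i}(x')-\mathrm{fill}_{\theta_{i-1}}(x)\big)_+ .$$

This vector has total mass at least $2^{-i}$, so the link is well defined.

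A *dictionary* assigns to each cube a finite nonempty set $\mathcal H_Q$ of maps $Q\to\mathbb R^K$, which contains the restrictions of the maps assigned to the ancestors of $Q$. A *patchwork* $h$ agrees with an element of $\mathcal H_Q$ on each cube of a tiling, and $|h|$ is the number of cubes. From now on, take

$$\Pi_Q=\{w\mapsto\mathrm{link}_i(h(w),h'(w)):\ 1\le i\le I,\ h,h'\in\mathcal H_Q\}.$$

**Theorem 2 (All policies).** *On the event of Theorem 1, every policy $f$ satisfies*
$$\mathrm{Reg}_T(f)\le1+24K\int_0^1\Phi_f(\epsilon)\,d\epsilon,$$
*where, with the minimum taken over patchworks,*
$$\Phi_f(\epsilon)=\min_h\Big\{\Lambda\sqrt{T|h|}+T\,P\big(\|f(W)-h(W)\|>\epsilon\big)\Big\}.$$

This is a Dudley integral for a single comparator, with the number of pieces in place of the entropy. The proofs, in Appendices A and B, rest on three facts.

1. Each scan is repaid by the improvement it finds. An epoch therefore loses only $\widetilde O(\sqrt n)$ relative to its initial policy.
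2. After an epoch, $\pi$ is within $\widetilde O(\sqrt{s/n})$ of every $s$-piece policy in value.
3. Up to an explicit error, every policy is a mixture of piecewise policies in which the link of accuracy about $2^{-i}$ has weight $2^{-i}$. Regret is affine in the comparator, so the bounds of Theorem 1 can be averaged.

### 2.2 Computational cost

Fix an integer $k\ge1$. By a *polynomial* we mean one of degree less than $k$ in each variable. The *polynomial dictionary* gives $Q$ a $1/(2T)$-net, in supremum norm, of the $K$-tuples of polynomials bounded by $T$ on $Q$. It also includes the restrictions from the ancestors of $Q$. Gridding the coefficients gives $N=T^{O(Kk^d)}$.

Only visited cubes can be eligible. At any context, $\pi$ results from at most $(I+1)B$ updates, each an explicit mixture of at most $N+2$ policies. For fixed $K,d,k$, the algorithm therefore takes $\widetilde O(TN)$ arithmetic operations and needs no oracle.

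For $k=1$ the links are constant on cubes, and a constant randomized policy is no better on a cube than the best single action. We may then let $\Pi_Q$ consist of the $K$ actions, and the running time is $\widetilde O(T)$.

## 3 Minimax regret over Besov balls

Let $\omega_k(\varphi,t)_q=\sup_{|z|\le t}\|\Delta_z^k\varphi\|_{L_q}$ be the usual $k$-th modulus of smoothness on $[0,1]^d$. Fix $0<\beta\le k$, $0<q\le\infty$ and $M>0$, and put $p=d/\beta$.

The ball $\mathcal B(\beta,q,M)$ consists of the policies such that

$$\omega_k(f_a,t)_q\le Mt^\beta\qquad\text{for all }a\in[K],\ t>0.$$

When $q>p$ such functions have continuous versions, and we use those.

**Theorem 3 (Minimax regret).** *Let $\zeta=\max\{1/2,\ 1-1/p,\ p/(p+q)\}$.*

*(a) Run Algorithm 1 with the polynomial dictionary. If $q\le p$, assume that $P$ has a bounded density. If $q>p$, assume nothing on $P$. On one event of probability at least $1-\delta$, which does not depend on $(\beta,q,M)$,*
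$$\sup_{f\in\mathcal B(\beta,q,M)}\mathrm{Reg}_T(f)=\widet{O}(T^\zeta).$$

*(b) Let $P$ be uniform. There is $c>0$ such that, for all large $T$ and every learner, some environment with binary rewards gives*
$$E\sup_{f\in\mathcal B(\beta,q,M)}\mathrm{Reg}_T(f)\ge cT^\zeta.$$

Taking $\delta=1/T$ in (a) gives a bound in expectation, so the two parts match. For comparison, we record the full-information rate.

**Proposition 1 (Full information).** *Let $q\ge1$ and let $P$ be uniform. If all $K$ rewards are revealed after each round, the minimax expected regret against $\mathcal B(\beta,q,M)$ is $T^{\max\{1/2,\,1-1/p\}}$ up to logarithmic factors.*

Thus, for $q\ge1$, bandit feedback changes the exponent exactly when

$$p>1\qquad\text{and}\qquad q<\min\Big\{p,\frac p{p-1}\Big\}.$$

In particular it never does when $q\ge2$.

Algorithm 1 plays discontinuous policies, and leaving the class is necessary.

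**Theorem 4 (Learners that stay in the class).** *Let $P$ be uniform. There is $c>0$ such that the following holds for all large $T$. If every design of a learner lies in $\mathcal B(\beta,\infty,M)$, then in some environment its expected regret against that ball is at least $cT^{p/(p+1)}$.*

The ball is convex and contains the uniform policy. Theorem 4 therefore applies to GPE, to $\varepsilon$-greedy with direct policy optimization, and to Exp4 on any subset of the ball, however they are tuned. Its exponent exceeds the optimal one exactly when $p>1$.

## 4 Examples of policy classes

### 4.1 Hölder and Sobolev policies

We use the classical entropy estimate (Birman and Solomjak, 1967; Edmunds and Triebel, 1996). If $1\le r\le\infty$ and $1/q<1/p+1/r$, then $\mathcal B(\beta,q,M)$ has entropy $O(\epsilon^{-p})$ in $L_r([0,1]^d)$. If $q\le p$, the ball contains arbitrarily narrow bumps of a fixed height, so it is not totally bounded in supremum norm.

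The balls of finite supremum-norm entropy are therefore those with $q>p$. For all of them, and for every $P$, Theorem 3 gives regret $\widetilde O(T^{\max\{1/2,\,1-1/p\}})$.

For Hölder policies and for the $L_2$-Sobolev class $H^\beta$, regret $\widetilde O(\sqrt T)$ is thus attainable whenever $\beta>d/2$. The guarantee for GPE requires $\beta>d$. For Lipschitz policies with $d\ge2$, the exponent falls from $d/(d+1)$ to $(d-1)/d$, and the algorithm runs in near-linear time.

### 4.2 Policies of bounded variation

With $k=\beta=q=1$ the ball is, up to the choice of radius, the class of policies of bounded isotropic total variation. For $d\ge2$, its bandit exponent is $d/(d+1)$ and its full-information exponent is $(d-1)/d$.

The cause is that such a policy can switch actions on many small, scattered regions. A full-information learner finds these regions for free. For a bandit learner, searching for them can cost more than they are worth.

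### 4.3 Classes with small $L_r$ entropy

**Corollary 1.** *Let $P$ be uniform, $1\le r<\infty$, $p>0$ and $\zeta'<(p+r)/(p+2r)$. Some policy class has $L_r(P)$ entropy $O(\epsilon^{-p})$ and minimax expected regret $\Omega(T^{\zeta'})$.*

*Proof.* Take $\beta=d/p$, $k\ge\beta$, and $q$ slightly larger than $pr/(p+r)$. The entropy estimate applies, and $p/(p+q)$ is as close as we wish to $(p+r)/(p+2r)$. Apply Theorem 3(b). ∎

Since $(p+r)/(p+2r)>1/2$, the supremum norm in the $\sqrt T$ guarantee for GPE cannot be replaced by any $L_r$ norm with $r<\infty$.

## 5 Conclusion

On the Besov scale, optimal regret does not require integrable entropy. It requires a learner that leaves the class and explores a few randomly chosen places intensively. Bandit feedback still carries a polynomial price in the sparse zone, and Theorem 3 gives that price exactly.

We make no claim about arbitrary classes with a given supremum-norm entropy, because the upper bound uses approximation on cubes. We have assumed a known horizon and have not optimized the logarithms or the dependence on $K$. For $k>1$, the running time is a polynomial of high degree.

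## A Regret against piecewise policies

Write $\mathcal V_Q(f)=E[1_Q(W)\sum_a\mu_a(W)f_a(W)]$ and $v_Q(f)=\mathcal V_Q(f)/P(Q)$. The *gap* of a cube under the current policy is

$$G(Q)=\max_{f\in\Pi_Q}\mathcal V_Q(f)-\mathcal V_Q(\pi)\le P(Q).$$

We use two Chernoff bounds for a sum $X$ of independent $[0,b]$-valued variables. If $EX\le x$, then $\Pr(X\ge2x)\le e^{-x/(3b)}$. If $EX\ge x$, then $\Pr(X\le x/2)\le e^{-x/(8b)}$.

### A.1 One probe

We use Theorem 2 of Beygelzimer et al. (2011). Suppose Exp4.P runs for $\tau$ rounds with $N'$ experts, one of them uniform, and $\tau\ge K\ln(N'/\delta')$. Then, with probability at least $1-\delta'$, its total reward is at least that of every expert minus $6\sqrt{K\tau\ln(N'/\delta')}$.

**Lemma 1.** *Consider a probe run to completion, and let $v^*=\max_{f\in\Pi_Q\cup\{\pi\}}v_Q(f)$. With probability at least $1-6e^{-\ell}$:*

1. *$v_Q(\bar\pi_Q)\ge v^*-u/4$;*
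2. *if $v^*-v_Q(\pi)\ge u$, the probe succeeds;*
3. *if the probe succeeds, then $v_Q(\bar\pi_Q)\ge v_Q(\pi)+u/4$.*

*Proof.* Put $x=u/\sqrt{800}$, so that $\sqrt{\ell/(2\tau)}\le x/2$ and $7x\le u/4$. Let $\bar Y^1$ and $\bar Y^0$ be the average rewards in the first and second halves. By Azuma–Hoeffding, outside an event of probability $4e^{-\ell}$,

$$|\bar Y^1-v_Q(\bar\pi_Q)|\le x/2,\qquad|\bar Y^0-v_Q(\pi)|\le x/2.$$

Apply the Exp4.P bound, and Hoeffding's inequality to an expert attaining $v^*$. Outside a further event of probability $2e^{-\ell}$, this gives $\bar Y^1\ge v^*-6x-x/2$. The three claims follow. ∎

The *cost* of a completed probe is $\tau\big(v_Q(\pi)-v_Q(\bar\pi_Q)\big)$. Since $\tau\le2\kappa/u^2$, part 1 bounds it by

$$\frac{\kappa}{2u}=\frac{\kappa\,m(Q)}{2\gamma}.\tag{1}$$

For an eligible cube, this bound is at most $n\gamma/64$. Since $\sum_{Q\in\mathcal D_j}m(Q)=2$, these bounds sum to at most $\kappa/\gamma$ in any step.

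### A.2 One step

By the Chernoff bounds, each cube satisfies the following after a counting slot, except with probability $2e^{-\ell}$:

$$P(Q)\ge\frac{8\kappa}n\ \Rightarrow\ P(Q)\le m(Q)\le4P(Q),\qquad P(Q)<\frac{8\kappa}n\ \Rightarrow\ m(Q)<\frac{32\kappa}n.\tag{2}$$

Eligibility implies $m(Q)\ge32\kappa/n$. Under (2), every eligible cube therefore has $P(Q)\le m(Q)\le4P(Q)$.

**Lemma 2.** *Condition on the past at the start of step $(j,\gamma)$, and suppose that (2) holds for all cubes. With probability at least $1-(8T+2)e^{-\ell}$:*

1. *each update on a cube $Q$ raises $\mathcal V_Q(\pi)$ by at least $\gamma/16$;*
2. *after the step, at most $64\kappa/(n\gamma^2)$ eligible cubes have $G(Q)\ge\gamma$;*
3. *all probes finish, and their total cost is at most $2\sqrt{\kappa\ell n}+n\Delta$, where $\Delta$ is the increase of $\mathcal V(\pi)$ in the step.*

*Proof.* There are at most $n\le T$ eligible cubes. Each has $\tau\le nm(Q)/16\le nP(Q)/4$. So, except with probability $2e^{-\ell}$ per cube, it receives at least $2\tau$ visits in each of the two slots. All probes then finish.

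Give each eligible cube an independent tape of contexts drawn from $P(\cdot\mid Q)$, with their reward vectors and random seeds. Generate each round by first drawing its cube and then, if a probe is running there, reading the next entry of that cube's tape. This leaves the law of the process unchanged.

A cube is probed at most once in the step. Its tape therefore determines the outcome of its probe, whether or not the probe is actually run. Assume that the conclusions of Lemma 1 hold on every tape, and let $S$ be the number of successful tapes.

A success raises $\mathcal V_Q(\pi)$ by at least $P(Q)u/4\ge\gamma/16$, which proves part 1. A cube with $G(Q)\ge\gamma$ has $v^*-v_Q(\pi)\ge u$, so its tape is successful. After a successful probe, the gap is at most $P(Q)u/4<\gamma$. Hence every probed cube ends the step with gap below $\gamma$.

If $\rho=1$, the pilot probes all eligible cubes, at cost at most $\kappa/\gamma\le\sqrt{\kappa\ell n}$. Parts 2 and 3 follow.

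Now let $\rho<1$. The sum of the bounds (1) over the selected cubes has mean at most $\rho\kappa/\gamma=\ell n\gamma$, and its terms are at most $n\gamma/64$. Except with probability $e^{-\ell}$, the pilot therefore costs at most $2\ell n\gamma\le2\sqrt{\kappa\ell n}$.

Given the tapes, the number of selected successful tapes is binomial with mean $\rho S$. Except with probability $e^{-\ell}$, a scan implies $\rho S>16\ell$, and the absence of a scan implies $\rho S<64\ell$.

- If there is no scan, then $S<64\kappa/(n\gamma^2)$, which gives part 2. There is no further cost.
- If there is a scan, all eligible cubes are probed, which gives part 2. Also $S>16\kappa/(n\gamma^2)$, so $n\Delta\ge nS\gamma/16\ge\kappa/\gamma$. This covers the cost of the scan. ∎

### A.3 One epoch

**Lemma 3.** *Suppose that (2) and the conclusions of Lemma 2 hold throughout an epoch. At its end, every $s$-piece policy $f$ satisfies*
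$$\mathcal V(f)-\mathcal V(\pi)\le39B\sqrt{\kappa s/n}.$$

*Proof.* The left side is at most the sum of the final gaps over the tiling of $f$. By Cauchy–Schwarz, the cubes with $G(Q)\le23\sqrt{\kappa P(Q)/n}$ contribute at most $23\sqrt{\kappa s/n}$.

Let $Q\in\mathcal D_j$ be any other cube of the tiling. Since $G(Q)\le P(Q)$, we have $P(Q)\ge G(Q)>529\kappa/n>2^{-I}$. Choose the grid value $\gamma\in(G(Q)/2,G(Q)]$. By (2),

$$\gamma\le P(Q)\le m(Q)\le4P(Q)<\frac{nG(Q)^2}{128\kappa}<\frac{n\gamma^2}{32\kappa}.$$

Thus $Q$ was eligible in step $(j,\gamma)$.

All later updates in the epoch are improvements on cubes of depth at least $j$, so they cannot increase $G(Q)$. Hence $Q$ is among the cubes counted in part 2 of Lemma 2. The cubes assigned to a given pair $(j,\gamma)$ therefore contribute at most

$$2\gamma\min\{s,\ 64\kappa/(n\gamma^2)\}\le16\sqrt{\kappa s/n}.$$

There are $B$ pairs. ∎

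### A.4 Proof of Theorem 1

Let $\pi_t$ be the current policy at time $t$. If $W_t$ falls in a cube $Q$ where Exp4.P is running, put $c_t=v_Q(\pi_t)-v_Q(g_t)$. Otherwise put $c_t=0$. The $c_t$ of a completed probe sum to its cost.

Given the past, $Y_t+c_t\in[-1,2]$ has mean $\mathcal V(\pi_t)$. So, except with probability $e^{-\ell}$,

$$\sum_tY_t\ge\sum_t\big(\mathcal V(\pi_t)-c_t\big)-3\sqrt{T\ell}.\tag{3}$$

There are at most $T/2$ steps, $T$ epochs and $2^{d(J+1)}$ cubes. By the choice of $\ell$, with probability at least $1-\delta$, the statements (2), (3) and Lemma 2 all hold throughout the run. We work on this event.

Consider an epoch that starts with $\pi^-$ and ends with $\pi^+$. The value $\mathcal V(\pi_t)$ never decreases, and the last slot has $\pi_t=\pi^+$. That slot earns a surplus of $n(\mathcal V(\pi^+)-\mathcal V(\pi^-))$, which cancels all the terms $n\Delta$ in Lemma 2. Hence

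$$\sum_{t\in\text{epoch}}\big(\mathcal V(\pi_t)-c_t\big)\ge(2B+2)n\,\mathcal V(\pi^-)-2B\sqrt{\kappa\ell n}.$$

Let the slot lengths be $2^0,\dots,2^{e_*}$. Then $(2B+2)2^{e_*}\le T$, and fewer than $(2B+2)2^{e_*+1}$ rounds follow the last epoch. Applying Lemma 3 to the output of each epoch gives

$$\mathrm{Reg}_T(f)\le2B+2+3\sqrt{T\ell}+\sum_{e=0}^{e_*}\Big[(2B+2)2^{e+1}\cdot39B\sqrt{\kappa s2^{-e}}+2B\sqrt{\kappa\ell2^e}\Big].$$

If no epoch fits in the horizon, the first term alone suffices. The right side is $O\big((B^{3/2}+\sqrt{B\ell})\sqrt{\kappa sT}\big)$, and $B=O(\ell^2)$. ∎

## B Regret against arbitrary policies

**Lemma 4.** *If $\theta'\ge\theta+2K\|x-x'\|$, then $\mathrm{fill}_{\theta'}(x')\ge\mathrm{fill}_\theta(x)$ in every coordinate.*

*Proof.* We may assume $\theta>0$. Let $z$ be the threshold defining $\mathrm{fill}_\theta(x)$, let $e=\|x-x'\|$, and put $y_a=(x'_a-z+e)_+$. Then $\mathrm{fill}_\theta(x)\le y\le\mathrm{fill}_\theta(x)+2e$, so $y$ has mass at most $\theta'$. The threshold defining $\mathrm{fill}_{\theta'}(x')$ is therefore at most $z-e$. It follows that $\mathrm{fill}_{\theta'}(x')\ge y$. ∎

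*Proof of Theorem 2.* For $1\le i\le I$, let $\epsilon_i=2^{-i}/(6K)$ and let $h_i$ attain $\Phi_f(\epsilon_i)$. Put $h_0=h_1$, and define

$$E_i=\{w:\|f(w)-h_i(w)\|>\epsilon_i\},\qquad f^{(i)}=\mathrm{link}_i(h_{i-1},h_i).$$

Every cube in the common refinement of two tilings belongs to one of them. So $f^{(i)}$ is an $(|h_{i-1}|+|h_i|)$-piece policy, and $f^{(1)}$ is an $|h_1|$-piece policy.

Fix $w$. Let $i_*\in\{0,\dots,I\}$ be the largest index with $w\notin E_1\cup\dots\cup E_{i_*}$. For $1\le i\le i_*$,

$$2K\|h_i(w)-h_{i-1}(w)\|\le2^{-i}=\theta_i-\theta_{i-1}.$$

By Lemma 4, the difference defining $f^{(i)}(w)$ is already nonnegative, and its mass is $2^{-i}$. The links therefore telescope:

$$\sum_{i\le i_*}2^{-i}f^{(i)}(w)=\mathrm{fill}_{\theta_{i_*}}(h_{i_*}(w))\le\mathrm{fill}_1(f(w))=f(w).$$

The inequality is trivial if $i_*=0$, and is Lemma 4 again otherwise. The mass left over is $2^{-i_*}\le2^{-I}+\sum_i2^{1-i}1_{E_i}(w)$. Since $0\le\mu\le1$, integrating gives

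$$\mathcal V(f)\le\sum_i2^{-i}\mathcal V(f^{(i)})+2^{-I}+2\sum_i2^{-i}P(E_i).$$

The weights sum to at most one and the rewards are nonnegative. By Theorem 1,

$$\mathrm{Reg}_T(f)\le1+\sum_i2^{-i}\big[\mathrm{Reg}_T(f^{(i)})+2TP(E_i)\big]\le1+2\sum_i2^{-i}\Phi_f(\epsilon_i).$$

Finally, $\Phi_f$ is nonincreasing, so $2^{-i}\Phi_f(\epsilon_i)\le12K\int_{\epsilon_i/2}^{\epsilon_i}\Phi_f$. ∎

## C The upper bound for Besov balls

From here on, constants may depend on $K,d,k,\beta,q,M$ and on the density bound. We may assume that $T$ is large. The balls shrink as $q$ grows, so in proving Theorem 3(a) we may replace $q=\infty$ by a finite $q>p$.

### C.1 Local approximation

Fix $f\in\mathcal B(\beta,q,M)$. For a cube $Q$ of volume $|Q|$, let $R_Q$ be a $K$-tuple of polynomials attaining

$$e(Q)=\min_R\Big(\frac1{|Q|}\int_Q\|f-R\|^q\Big)^{1/q}.$$

Whitney's inequality, valid for $0<q\le\infty$ (see DeVore and Popov, 1988), bounds the $L_q$ error of best piecewise polynomial approximation of $\varphi$ on $\mathcal D_j$ by $C\omega_k(\varphi,2^{-j})_q$. Hence

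$$\sum_{Q\in\mathcal D_j}|Q|\,e(Q)^q\le C2^{-j\beta q}.\tag{4}$$

On polynomials, the supremum norm on a cube is equivalent to the normalized $L_q$ quasi-norm. For a child $Q'$ of $Q$, this gives

$$\sup_{Q'}\|R_{Q'}-R_Q\|\le C_1\big(e(Q)+e(Q')\big).\tag{5}$$

It also gives $\sup_Q\|R_Q-x\|\le C(|Q|^{-1}\int_Q\|f-x\|^q)^{1/q}$ for every constant vector $x$.

Let $Q_j(w)$ be the cube of $\mathcal D_j$ containing $w$. Taking $x=0$ shows that the $R_Q$ are uniformly bounded. Taking $x=f(w)$ shows that $R_{Q_j(w)}(w)\to f(w)$ at Lebesgue-almost every $w$, and at every $w$ if $f$ is continuous.

Fix $\epsilon\in[1/T,1]$. Call $Q\in\mathcal D_j$ *rough* if $e(Q)>\epsilon/(8C_1(j+1)^2)$. By (4), the number $b_j$ of rough cubes of depth $j$ satisfies

$$b_j\le2^{jd}\min\Big\{1,\ \big(C(j+1)^22^{-j\beta}/\epsilon\big)^q\Big\}.\tag{6}$$

**Lemma 5.** *Under the assumptions of Theorem 3(a), for every $j_0\le J$ there is a patchwork $h$ with*
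$$|h|\le1+2^dj_0\sum_{j<j_0}b_j,$$
*such that $\|f-h\|\le\epsilon$ holds $P$-almost everywhere outside the rough cubes of depth at least $j_0$.*

*Proof.* Starting from $\mathcal W$, split a cube whenever it contains or equals a rough cube of depth less than $j_0$. Each such rough cube causes at most $j_0$ splits, which gives the size bound. On each cube $Q$ of the resulting tiling, let $h$ be an element of the net within $1/(2T)$ of $R_Q$.

Let $w\in Q\in\mathcal D_j$ be a point of convergence that lies in no rough cube of depth at least $j_0$. Then none of the cubes $Q_i(w)$ with $i\ge j$ is rough. Telescoping (5) gives

$$\|f(w)-R_Q(w)\|\le2C_1\sum_{i\ge j}e(Q_i(w))\le\epsilon/2.$$

The rounding adds at most $\epsilon/2$. ∎

### C.2 Proof of Theorem 3(a)

We have $\Lambda=\widetilde O(1)$, and a one-piece patchwork shows that $\Phi_f\le\Lambda\sqrt T+T$. Put $\epsilon_0=\max\{T^{-1},T^{-1/p}\}$. Then

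$$\int_0^1\Phi_f\le\Lambda\sqrt T+T\epsilon_0+(\ln T)\sup_{\epsilon_0\le\epsilon\le1}\epsilon\,\Phi_f(\epsilon).$$

Since $T\epsilon_0\le T^\zeta$, by Theorem 2 it suffices to bound the supremum.

**Case $q>p$.** Here $\beta q>d$. Since $J=I^2$, the bound (6) is less than one for all $j\ge J$ when $T$ is large. So no cube of depth at least $J$ is rough.

For $j<J$, use $\min\{1,x^q\}\le x^p$ in (6) to get $b_j\le(CJ^2/\epsilon)^p$. Lemma 5 with $j_0=J$ gives $|h|=\widetilde O(\epsilon^{-p})$ and no exceptional set. Hence

$$\epsilon\,\Phi_f(\epsilon)=\widetilde O\big(\sqrt T\,\epsilon^{1-p/2}\big).$$

On $[T^{-1/p},1]$, this power of $\epsilon$ is largest at an endpoint. The endpoint values are $T^{1-1/p}$ and $\sqrt T$.

**Case $q\le p$.** Put $n=(T\epsilon^{-q})^{p/(p+q)}$. Then $\sqrt T\le n\le T$ and $\epsilon^{-q}n^{-q/p}=n/T$. Let $j_0$ be the largest integer with $2^{j_0d}\le n$. Since $d\ge\beta q$, (6) gives

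$$\sum_{j<j_0}b_j=\widetilde O\big(\epsilon^{-q}n^{1-q/p}\big)=\widetilde O(n^2/T),\qquad\sum_{j\ge j_0}2^{-jd}b_j=\widetilde O(n/T).$$

By Lemma 5 and the density bound, $\Phi_f(\epsilon)=\widetilde O(n)$. Again $\epsilon n$ is a constant multiple of a power of $\epsilon$. Its values at $\epsilon=T^{-1/p}$ and $\epsilon=1$ are $T^{1-1/p}$ and $T^{p/(p+q)}$. ∎

## D Lower bounds and the full-information rate

Throughout, $P$ is uniform. In our constructions, action 1 pays an independent Bernoulli$(1/2)$ reward, and actions $3,\dots,K$ pay zero. Only action 2 carries information. We bound the regret on average over a random environment, which suffices.

### D.1 Bump policies

Fix a nonzero smooth function $\psi:\mathbb R^d\to[0,1]$ supported inside the open unit cube. Take cubes of total volume $\eta$ from a grid of side $1/L$. Let $F$ be the sum of the rescaled copies of $\psi$ on them.

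The function $\Delta_z^kF$ is supported on a set of volume at most $(k+1)\eta$, and is bounded by $C\min\{1,(L|z|)^k\}$. Since $\beta\le k$, we get $\omega_k(F,t)_q\le C\eta^{1/q}(Lt)^\beta$. The policy $(1-\lambda F,\lambda F,0,\dots,0)$ therefore lies in $\mathcal B(\beta,q,M)$ when

$$\lambda=c\min\{1,\ \eta^{-1/q}L^{-\beta}\}.\tag{7}$$

### D.2 Proof of Theorem 3(b)

The ball contains the constant policies. The standard two-armed lower bound thus gives $c\sqrt T$ (Auer et al., 2002).

For the other two terms, take a grid of $n=L^d$ cubes with $2\sqrt T\le n\le T$. Put $s=\lfloor n^2/(4T)\rfloor$ and $\eta=s/n$, so that

$$\frac n{8T}\le\eta\le\frac n{4T}\le\frac14.$$

Declare each cube *good* independently with probability $\eta$. Action 2 pays 1 on good cubes and 0 elsewhere.

Let $\sigma_Q$ be the first time that action 2 is played in $Q$. The event $\{\sigma_Q=t\}$ is independent of the label of $Q$ and of later contexts. Given this event, the first play has expected excess $\eta-1/2$ over action 1. Later plays in $Q$ have total expected excess at most $\eta T/(2n)\le1/8$. The sum is negative, so every learner has

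$$E\sum_tY_t\le T/2.$$

The number of good cubes is binomial with integer mean $s$, so it is at least $s$ with probability at least $1/2$. When it is, use the bump policy on $s$ good cubes, whose value is at least $1/2+c\eta\lambda$. Otherwise use action 1 everywhere. By (7), the expected regret is at least

$$cT\eta\lambda\ge c'\,n\min\big\{1,\ (T/n)^{1/q}n^{-1/p}\big\}.$$

Taking $n\asymp T$ gives order $T^{1-1/p}$. If $q<p$, taking $n\asymp T^{p/(p+q)}$ gives order $T^{p/(p+q)}$. If $q\ge p$, that term is at most $\sqrt T$. ∎

### D.3 Proof of Theorem 4

Take a dyadic grid of $n=L^d$ cubes and put $\alpha=L^{-\beta}$. Let $f\in\mathcal B(\beta,\infty,M)$. Whitney's inequality and the equivalence of norms on polynomials give, on each grid cube,

$$\sup_Qf_2\le\frac{C_2}{|Q|}\int_Qf_2+C_3\alpha,$$

with $C_2\ge1$. Fix an integer $b$ with $b^d\ge4C_2$, and split each grid cube into $b^d$ equal subcubes. In each $Q$, independently, choose one good subcube $Q^*$ uniformly at random. Action 2 pays 1 on good subcubes and 0 elsewhere.

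The excess value of $f$ over action 1 on $Q$ is at most

$$\int_{Q^*}f_2-\frac12\int_Qf_2\ \le\ C_3\alpha|Q|-\frac14\int_Qf_2.\tag{8}$$

If action 2 has not yet been played in $Q$, then $Q^*$ is still uniform given the past. In that case the left side of (8), for $f=g_t$, has nonpositive conditional mean.

Let $Z$ be the expected total number of plays of action 2. Apply (8) either on the cubes where action 2 has already been played, or on all cubes. The two choices give

$$E\sum_tY_t-\frac T2\le\min\Big\{\frac{C_3\alpha TZ}n,\ C_3\alpha T-\frac Z4\Big\}\le\frac{4C_3^2(\alpha T)^2}n.$$

For the last inequality, distinguish whether $Z\le4C_3\alpha T$.

By (7), the bump policy on the good subcubes has value at least $1/2+c_1\alpha$. Choose the smallest dyadic $L$ with $n\ge8C_3^2\alpha T/c_1$. Then $n\asymp T^{p/(p+1)}$, and the expected regret is at least $c_1\alpha T/2\asymp T^{p/(p+1)}$. ∎

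### D.4 Proof of Proposition 1

**Upper bound.** It suffices to treat $q=1$. With $R_Q$ as in Appendix C, put $f^{[j]}=\sum_{Q\in\mathcal D_j}R_Q1_Q$. After $t$ rounds, choose $j$ with $2^{jd}\le t<2^{(j+1)d}$. Play a policy $f$ in the ball that maximizes, to within $1/t$, the empirical value

$$\frac1t\sum_{t'\le t}\sum_aY_{t'}(a)f_a^{[j]}(W_{t'}).$$

By (4), replacing $f$ with $f^{[j]}$ changes the true value by $O(t^{-1/p})$.

Expand $f^{[i]}-f^{[i-1]}$, with $f^{[-1]}=0$, in rescaled monomials on the cubes of $\mathcal D_i$. By (4) and (5), the coefficients have $\ell_1$ norm $O(2^{i(d-\beta)})$. By Bernstein's inequality and a union bound, with probability $1-1/T$, every reward-weighted monomial at each depth $i\le j$ has empirical mean within $O(\sqrt{2^{-id}/t}\,\log T)$ of its expectation.

The uniform estimation error is therefore

$$O\Big(t^{-1/p}+\frac{\log T}{\sqrt t}\sum_{i\le j}2^{i(d/2-\beta)}\Big)=\widetilde O\big(t^{-1/2}+t^{-1/p}\big).$$

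Summing over $t$ gives the upper bound.

**Lower bound.** The term $\sqrt T$ again comes from constant policies. For the other term, take a grid of $L^d\in[T,2^dT]$ cubes, each good independently with probability $1/4$. With probability at least $1-1/T$, no cube is visited more than $z=\lceil C\log T\rceil$ times.

Put $\Delta=1/(8z)$. Let action 2 pay Bernoulli$(1/2+\Delta)$ on good cubes and Bernoulli$(1/2-\Delta)$ on the others. After at most $z$ visits, the posterior odds that a cube is good are at most

$$\frac13\Big(\frac{1+2\Delta}{1-2\Delta}\Big)^z\le\frac e3<1.$$

Action 1 then has the larger posterior mean, so every learner has $E\sum_tY_t\le T/2+1$.

The policy with bumps of height $cL^{-\beta}$ on the good cubes lies in the ball. Its expected total excess over $T/2$ is of order $T\Delta L^{-\beta}\asymp T^{1-1/p}/\log T$. ∎
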